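# A short proof of the global convergence of a normalized HALS algorithm for nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hierarchical Alternating Least Squares (HALS) algorithm is a standard method for Nonnegative Matrix Factorization (NMF). Sano, Migita and Takahashi gave an update rule for it that never divides by zero and still permits zero entries. They established its global convergence through nine lemmas and Zangwill's theorem. In this paper, we prove the same theorem from a single elementary lemma. The lemma states that, after each column update, the residual matrix satisfies a perturbed form of the Karush-Kuhn-Tucker conditions. One inner product turns these relations into a descent inequality, and a limit turns them into stationarity. The argument also gives an iteration bound and shows that the damping term of the rule can be omitted.

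**Keywords** Nonnegative matrix factorization · Hierarchical alternating least squares algorithm · Global convergence

## 1 Introduction

Nonnegative Matrix Factorization (NMF) [8] represents nonnegative data as additive combinations of a few nonnegative components, and is a common tool in the analysis of images, documents and signals. For an $M\times N$ nonnegative matrix $X$ and a positive integer $K$, the factors $W\in\mathbb R^{M\times K}$ and $H\in\mathbb R^{N\times K}$ are usually sought by solving

$$
\begin{aligned}
&\text{minimize}\quad f(W,H)=\tfrac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2\\
&\text{subject to}\quad W\ge0,\ H\ge0 .
\end{aligned}\tag{1}
$$

A popular method for (1) is the Hierarchical Alternating Least Squares (HALS) algorithm of Cichocki *et al.* [1], found independently by Ho *et al.* [5]. It minimizes $f$ over one column at a time. Its analysis meets two obstacles: a column may vanish, which leaves the next step undefined, and the level sets of $f$ are unbounded. Sano *et al.* [9] removed both by combining a damped step [4] with a normalization. Their main theorem [9, Theorem 5] says that the resulting algorithm is globally convergent to the set of stationary points of (1). The proof, which is the only published one we know of, uses auxiliary functions, four families of point-to-set mappings, four compact sets and Zangwill's global convergence theorem [11].

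Closely related iterations have been analyzed by other means. Xu and Yin [10] considered a modified rank-one residue iteration with normalized columns. They showed that the whole sequence converges, using a general theory of block prox-linear methods and the Kurdyka-Łojasiewicz inequality. Their framework requires every step to solve a proximal subproblem, which the arbitrary replacement of a zero column allowed in [9] need not do. Hou *et al.* [6] proved convergence of a different variant, Fast-HALS, without assuming that the columns stay away from the origin.

In this paper, we give a short, self-contained proof of the theorem of Sano *et al.* under its original hypotheses. The outline is the familiar one for descent methods: the decrease of $f$ controls the size of a step, so one can pass to the limit (see, e.g., [10, Sect. 2.1]). Measuring a step by the change of the product rather than of the factors is also familiar from rank-one tensor approximation (see, e.g., [2]). What we add is the element-wise inequality at the start of (8) below. It contains no denominator, holds in both branches of the normalization, and supplies both the descent and the optimality condition. As a result, no subproblem, Lipschitz constant or continuity property of the update has to be examined.

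Section 2 fixes the notation, and Sect. 3 recalls the HALS algorithm. Section 4 states and proves the theorem. Sections 5 and 6, on which the proof does not depend, draw two further consequences of the argument. Section 7 concludes the paper.

## 2 Notations and definitions

Inequalities between vectors or matrices are element-wise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\odot$ for the element-wise product, and $[v]_+$ for the vector $v$ with its negative entries replaced by zero. The $k$-th columns of $W$ and $H$ are $w_k$ and $h_k$, and the feasible region of (1) is $\mathcal F$. We put

$$
E=X-WH^{\mathrm T},\qquad R_k=X-\sum_{l\ne k}w_lh_l^{\mathrm T}=E+w_kh_k^{\mathrm T},
$$

and call $E$ the residual. Then $\nabla_Wf=-EH$ and $\nabla_Hf=-E^{\mathrm T}W$.

The set $\mathcal S$ of stationary points of (1) consists of those $(W,H)\in\mathcal F$ that satisfy the Karush-Kuhn-Tucker (KKT) conditions

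$$
\nabla_Wf\ge0,\qquad \nabla_Hf\ge0,\qquad \nabla_Wf\odot W=0,\qquad \nabla_Hf\odot H=0. \tag{2}
$$

On $\mathcal F$, these conditions are equivalent to

$$
Eh_k\le0,\qquad E^{\mathrm T}w_k\le0,\qquad w_k^{\mathrm T}Eh_k=0\qquad(k=1,\dots,K). \tag{3}
$$

Indeed, the inequalities in (2) and (3) are the same. When they hold, each of the vectors $w_k\odot Eh_k$ and $h_k\odot E^{\mathrm T}w_k$ has nonpositive entries with sum $w_k^{\mathrm T}Eh_k$, so it vanishes exactly when this sum does.

We use the same notion of convergence as [9, Definition 1], which goes back to Zangwill [11].

**Definition 1** (Global Convergence) An algorithm for (1) is *globally convergent to* $\mathcal S$ if every sequence that it generates from a point of $\mathcal F$ has a limit point, and all limit points of the sequence lie in $\mathcal S$.

## 3 HALS algorithm

The original HALS algorithm [1, 5] performs, for $k=1,\dots,K$ in turn,

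$$
w_k\leftarrow\frac{[R_kh_k]_+}{\|h_k\|^2},\qquad h_k\leftarrow\frac{[R_k^{\mathrm T}w_k]_+}{\|w_k\|^2}. \tag{4}
$$

Its limit points are stationary provided that no column degenerates; see Kim *et al.* [7]. Zero denominators are avoided by the damped step

$$
w_k\leftarrow\frac{[R_kh_k+\delta w_k]_+}{\|h_k\|^2+\delta},\qquad \delta>0, \tag{5}
$$

together with its counterpart for $h_k$; see Gillis [4]. Limit points of the damped iteration are stationary, but that statement does not assert that one exists. Another remedy is to bound all entries below by a positive constant [1, 3], at the price of changing the feasible region. None of these results is used below.

## 4 Update rule and its global convergence

### 4.1 Update rule

Fix $\delta>0$. For $k=1,\dots,K$ in turn, the rule of Sano *et al.* [9, Algorithm 1] does the following.

1. Apply (5).
2. Multiply $h_k$ by $\|w_k\|$.
3. Normalize $w_k$, or replace it with an arbitrary nonnegative unit vector if it is zero.
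4. Set $h_k\leftarrow[R_k^{\mathrm T}w_k]_+$.

The result of the second operation is overwritten by the fourth, and the denominator in (5) cancels in the third. Hence, with $g=R_kh_k+\delta w_k$, the rule is exactly

$$
w_k\leftarrow\begin{cases}[g]_+/\|[g]_+\|,&\text{if }[g]_+\ne0,\\ \text{any nonnegative unit vector},&\text{otherwise},\end{cases} \tag{6}
$$

$$
h_k\leftarrow[R_k^{\mathrm T}w_k]_+ . \tag{7}
$$

We call one execution of (6) and (7) an *update*, and the $K$ updates for $k=1,\dots,K$ an *iteration*. The vector in the second branch of (6) may be chosen anew each time. The initial point $(W^{(0)},H^{(0)})\in\mathcal F$ is arbitrary, and $(W^{(t)},H^{(t)})$ is the point after $t$ iterations.

**Theorem 1** (Sano *et al.* [9, Theorem 5]) *The HALS algorithm with the update rule (6) and (7) is globally convergent to $\mathcal S$.*

### 4.2 Proof of Theorem 1

We first show that an update leaves behind a perturbed copy of (3).

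**Lemma 1** *Suppose that an update changes $(w_k,h_k)$ from $(w,h)$ to $(w',h')$ and the residual from $E$ to $E'$, where $w,h\ge0$ and $\|w\|=1$. Then*

$$
E'h\le\delta(w'-w),\qquad E'^{\mathrm T}w'\le0,\qquad w'^{\mathrm T}E'h'=0, \tag{8}
$$

*and consequently*

$$
\|E\|_{\mathrm F}^2-\|E'\|_{\mathrm F}^2\ \ge\ \|E-E'\|_{\mathrm F}^2+\delta\|w'-w\|^2. \tag{9}
$$

**Proof** Write $R=R_k$, so that $E'=R-w'h'^{\mathrm T}$ and $h'=[R^{\mathrm T}w']_+$. As $\|w'\|=1$, we have $E'^{\mathrm T}w'=R^{\mathrm T}w'-h'$. This vector is nonpositive and vanishes wherever $h'$ is positive, which gives the last two relations in (8).

Let $s=\|[g]_+\|$. In both branches of (6) we have $[g]_+=sw'$. Either $s=0$ or $s=w'^{\mathrm T}g=(R^{\mathrm T}w')^{\mathrm T}h+\delta w'^{\mathrm T}w$, and in either case $s\le h'^{\mathrm T}h+\delta$. Therefore

$$
Rh+\delta w=g\le sw'\le(h'^{\mathrm T}h+\delta)\,w',
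$$

which is the first relation in (8).

Finally, $E-E'=w'h'^{\mathrm T}-wh^{\mathrm T}$. Expanding $\|E'+(E-E')\|_{\mathrm F}^2$ and using (8) and $w\ge0$, we get

$$
\begin{aligned}
\|E\|_{\mathrm F}^2-\|E'\|_{\mathrm F}^2-\|E-E'\|_{\mathrm F}^2
&=2w'^{\mathrm T}E'h'-2w^{\mathrm T}E'h\\
&\ge2\delta\,w^{\mathrm T}(w-w')=\delta\|w'-w\|^2 .\qquad\square
\end{aligned}
$$

**Proof of Theorem 1** For $t\ge1$ we have $\|w_k^{(t)}\|=1$. Since $R_k\le X$ and $X\ge0$, (7) gives $0\le h_k^{(t)}\le X^{\mathrm T}w_k^{(t)}$. So the sequence is bounded and has a limit point. Moreover, Lemma 1 applies to every update after the first iteration.

Let $E^{(t)}$ be the residual at $(W^{(t)},H^{(t)})$, and let $E_k^{(t)}$ be the residual just after the $k$-th update of iteration $t$. The pair $(w_k^{(t)},h_k^{(t)})$ is the input of an update in iteration $t+1$ and the output of one in iteration $t$. Thus (8) gives, for $t\ge2$ and every $k$,

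$$
E_k^{(t+1)}h_k^{(t)}\le\delta\big(w_k^{(t+1)}-w_k^{(t)}\big),\qquad
E_k^{(t)\mathrm T}w_k^{(t)}\le0,\qquad
w_k^{(t)\mathrm T}E_k^{(t)}h_k^{(t)}=0. \tag{10}
$$

By (9), the nonnegative number $\|E\|_{\mathrm F}^2$ does not increase in any update after the first iteration. It therefore converges, and both terms on the right of (9) tend to zero. As $E_k^{(t)}$ and $E_k^{(t+1)}$ are each at most $K$ updates away from $E^{(t)}$, we obtain

$$
E_k^{(t)}-E^{(t)}\to0,\qquad E_k^{(t+1)}-E^{(t)}\to0,\qquad \delta\big(w_k^{(t+1)}-w_k^{(t)}\big)\to0 .
$$

Now let a subsequence of $(W^{(t)},H^{(t)})$ converge to $(W,H)$, which lies in the closed set $\mathcal F$. Along it, $E^{(t)}\to X-WH^{\mathrm T}$, and so (10) becomes (3) in the limit. Hence $(W,H)\in\mathcal S$. $\square$

## 5 Stopping conditions

In [9, Theorems 6 and 7], finite termination under two relaxations of (2) is deduced from Theorem 1, with no bound on the number of iterations. For the corresponding relaxation of (3), our proof provides such a bound. Define

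$$
\psi(W,H)=\max_k\ \max\big\{\|[Eh_k]_+\|,\ \|[E^{\mathrm T}w_k]_+\|,\ |w_k^{\mathrm T}Eh_k|\big\}.
$$

This function is continuous, and its zeros in $\mathcal F$ are exactly the points of $\mathcal S$.

**Theorem 2** *Let $C=\sqrt K\max\{1,\|X\|_{\mathrm F}\}+\sqrt\delta$. For every positive integer $T$,*

$$
\min_{2\le t\le T+1}\psi(W^{(t)},H^{(t)})\le C\,\|E^{(1)}\|_{\mathrm F}\sqrt{2/T}.
$$

*In particular, the stopping condition $\psi\le\kappa$ is met after $O(\kappa^{-2})$ iterations.*

**Proof** For $t\ge2$, let $d_t=(\|E^{(t-1)}\|_{\mathrm F}^2-\|E^{(t+1)}\|_{\mathrm F}^2)^{1/2}$. By (9) and the Cauchy-Schwarz inequality, $E_k^{(t)}$ and $E_k^{(t+1)}$ lie within Frobenius distance $\sqrt K\,d_t$ of $E^{(t)}$. Also by (9), $\delta\|w_k^{(t+1)}-w_k^{(t)}\|\le\sqrt\delta\,d_t$. Since $\|w_k^{(t)}\|=1$ and $\|h_k^{(t)}\|\le\|X\|_{\mathrm F}$, it follows from (10) that $\psi(W^{(t)},H^{(t)})\le Cd_t$. The sum $\sum_{t=2}^{T+1}d_t^2$ telescopes and is at most $2\|E^{(1)}\|_{\mathrm F}^2$. $\square$

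## 6 Applicability of the proof to variants of the update rule

The rule (6) and (7) makes sense for $\delta=0$, where it is the original rule (4) with a normalization and a replacement of zero columns. The proof of Lemma 1 is valid in this case as well. The cyclic order is also inessential.

**Theorem 3** *Let $\bar\delta\ge0$ and let $L\ge K$ be an integer. Starting from any point of $\mathcal F$, apply (6) and (7) in an order such that every index $k$ occurs among any $L$ consecutive updates. Let each update use its own $\delta\in[0,\bar\delta]$. Then the sequence of points obtained after each update is bounded, and all its limit points lie in $\mathcal S$.*

**Proof** After the first $L$ updates, $\|w_k\|=1$ and $0\le h_k\le X^{\mathrm T}w_k$ for all $k$. So the sequence is bounded, and Lemma 1 applies from then on. As before, (9) gives $E-E'\to0$ and $\|\delta(w'-w)\|^2\le\bar\delta\,\delta\|w'-w\|^2\to0$.

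For a point reached after at least $2L$ updates and an index $k$, take the first relation in (8) from the next update of $k$, and the other two from the most recent update of $k$. The residuals in these relations are at most $L$ updates away from the current one. Along any convergent subsequence, the relations therefore tend to (3). $\square$

Thus the damping term is not needed for global convergence in the sense of Definition 1. This is in line with the result of Hou *et al.* [6] for Fast-HALS.

## 7 Conclusions

We have proved the global convergence theorem of Sano *et al.* [9] from the three relations (8), using nothing beyond the convergence of bounded monotone sequences and the Bolzano-Weierstrass theorem. The same relations yield an explicit iteration bound and cover zero damping and noncyclic orders. Like the original theorem, our results concern limit points and do not assert convergence of the whole sequence. It would be interesting to know whether an analogue of (8) simplifies the analysis of nonnegative tensor factorization in the same way.
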